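# Numerical Taxonomy with Many Pivots

Claude

*Autonomous unpublished manuscript*

**(Fitting Incomplete Distances by Tree Metrics)**

**Abstract**

Agarwala, Bafna, Farach, Narayanan, Paterson and Thorup fit a complete distance matrix by a tree, within 3 times the optimal $L_\infty$ error, by preserving all distances from one pivot species. We ask what happens when each species has its own pivot. Suppose that a backbone tree on some of the species is given, and that every other species has a known distance to at least one backbone species. Any other distance may be missing. First we give a polynomial-time 3-approximation for the best extension of the backbone. Second we show that every constant ratio below 3 is $\mathcal{NP}$-hard for this problem.

Without a backbone, we obtain ratio 24 if a dominating clique of the graph of known pairs is given, and ratio $3+\eta$ if that clique has bounded size. If each species is compared with at least a fixed fraction of the others, we obtain ratio $3+\eta$ plus an additive error of $\zeta$ times the largest entry, in time polynomial in the input size and $1/\zeta$.

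## 1 Introduction

Numerical taxonomy asks for a weighted tree whose path lengths are close to a table of measured distances between species. The basic tool for approximating it is due to Agarwala et al. [1]. One chooses a species $a$, which we call the *pivot*, and insists that all distances from $a$ be reproduced exactly. This at most triples the $L_\infty$ error. It also turns the problem into one about ultrametrics, which can be solved optimally.

The method needs a species that has been compared with all the others, and real tables often have none. A biologist may hold an accepted tree on some reference species, together with many new sequences. Each new sequence has been compared with a nearby reference or two, and with some of the other new sequences. It is natural to let each sequence use a nearby reference as its pivot. But must all species share the same pivot for the method to work?

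The question leads to the following problem on a set $S$ of $n$ species.

**The Backbone Extension Problem**

**Input:** A tree $K$ on a set $A\subseteq S$, and a partial distance matrix $D$ on $S$ in which every species outside $A$ is compared with at least one species of $A$.

**Output:** A tree $T$ on $S$ that contains $K$, with the species of $A$ in their given places, and minimizes $\|T-D\|_\infty$ over the known entries.

The argument of [1] that exactness costs a factor of 3 survives in this setting. The reduction to ultrametrics does not. A single distance does not tell us where a species branches off $K$, and the choices for different species constrain one another in non-convex ways.

**History** For complete matrices, Farach, Kannan and Warnow [11] found $L_\infty$-optimal ultrametrics in polynomial time. Agarwala et al. [1] gave the 3-approximation for trees and showed that ratios below $9/8$ are $\mathcal{NP}$-hard. Chepoi and Fichet [7] simplified the algorithm. Later approximations for other norms [2, 8, 15] also pass through a single pivot.

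For partial matrices, it is $\mathcal{NP}$-complete to decide whether any tree fits exactly [11], so no finite ratio is possible in general unless $\mathcal P=\mathcal{NP}$. Guénoche, Leclerc and Makarenkov [13] found polynomial cases of this exact problem, related to 2-trees. Dress, Huber and Steel [10] studied which sets of distances determine a tree. Noisy partial matrices are handled in practice by heuristics such as [9], and distance-based placement [4] inserts each new species into a backbone separately. We know of no earlier approximation guarantee for the Backbone Extension Problem, or for the classes of partial matrices considered below.

**Our Results** We show that the pivots need not coincide, and that 3 is then the best possible ratio.

1. Suppose that each species has a prescribed distance to one point of a given tree, and that an arbitrary set of pairs has upper and lower bounds on its distances. An extension of the tree meeting all these constraints can be found in polynomial time, if one exists (Theorem 3.3).
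2. The Backbone Extension Problem has a polynomial-time 3-approximation (Theorem 3.6). For every $\eta>0$, ratio $3-\eta$ is $\mathcal{NP}$-hard (Corollary 4.2).
3. Suppose that instead of a backbone we are given a *dominating clique*: a set of mutually compared species such that every other species is compared with one of them. Then ratio 24 is achievable, so in particular exact fitting is polynomial. For cliques of bounded size, ratio $3+\eta$ is achievable (Theorems 5.1 and 5.2).
4. Fix $\alpha,\eta>0$, and suppose that every species is compared with at least $\alpha n$ others. If the optimal error is $\varepsilon$, we can reach error $(3+\eta)\varepsilon+\zeta\max D$ in time polynomial in the input size and $1/\zeta$ (Theorem 5.3).

Unless $\mathcal P=\mathcal{NP}$, no constant below 3 works for all bounded clique sizes, or for all $\alpha$ (Theorem 5.4). Our lower bounds use missing entries, and make no claim about complete matrices. We have not tried to optimize running times.

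The main step is to reduce the first problem to conditions on the points where the species leave the backbone. These conditions involve at most two species at a time, and they fall into a class of median-closed constraints that Bodirsky and Mamino [5] showed to be tractable. That class generalizes 2-SAT, which has been used for other fitting problems, on the line [14] and on unweighted trees [18].

Section 2 collects definitions and tools. Section 3 gives the algorithm, and Section 4 the matching lower bound. Section 5 treats matrices that come without a backbone.

## 2 Preliminaries

All input numbers are rational and written in binary.

**Definition 2.1** *A* tree *is a finite tree with non-negative edge lengths, whose edges are regarded as line segments. In a tree* on $S$, *each species is placed at a point, and different species may share a point. We write $[p,q]$ for the path between two points of a tree $T$, and $T[p,q]$ for its length.*

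We say that $T$ *extends* $K$ if $K$ is a subtree of $T$ and any species placed in $K$ keep their places. The *foot* of a species is then the point of $K$ nearest to it. Recall that the subtree spanned by a set of species is determined by their pairwise distances [6].

**Definition 2.2** *A* partial distance matrix *is a graph $G=(S,E)$ with a number $D[i,j]\ge 0$ for each $ij\in E$. Adjacent species are said to be* compared. *The* error *of a tree $T$ on $S$ is*
$$\|T-D\|_\infty=\max_{ij\in E}|T[i,j]-D[i,j]|.$$

For a fixed combinatorial type of tree, minimizing the error is a linear program of polynomial size. Hence all the optimal errors below are attained, and are rationals of polynomial length.

For points $t,p,q$ of $T$, let
$$\langle p,q\rangle_t=\tfrac12\big(T[p,t]+T[q,t]-T[p,q]\big).$$
This is the length of the common part of $[t,p]$ and $[t,q]$. The next lemma is the standard correspondence between rooted trees and ultrametrics (cf. [1, 7]).

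**Lemma 2.3** *In any tree, $B(i,j)=\langle i,j\rangle_t$ satisfies*
$$B(i,k)\ge\min\{B(i,j),B(j,k)\}\quad\text{for all } i,j,k, \text{ not necessarily distinct.}\tag{1}$$
*Conversely, every symmetric non-negative $B$ satisfying (1) arises in this way.*

For the converse, take a segment of length $B(i,i)$ for each $i$, and glue the segments of $i$ and $j$ along their first $B(i,j)$ units.

**Definition 2.4** *A* bend *is a formula*
$$(x\le b)\ \vee\ (\beta x+\gamma y\le c)\ \vee\ (y\le b'),\qquad \beta,\gamma\ge0,$$
*where each of $x,y$ is a variable or the negative of a variable. Any of the disjuncts may be omitted.*

This is the case of weak inequalities in [5, Def. 3.1]. If $\beta$ or $\gamma$ is zero, the middle disjunct is a constant or merges with an outer one.

**Theorem 2.5 (Bodirsky and Mamino [5])** *Satisfiability over $\mathbb Q$ of a conjunction of bends can be decided in polynomial time.*

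A solution can also be found in polynomial time. Replace the bends, one at a time, by a single disjunct that keeps the system satisfiable, and solve the resulting linear program. A system with a real solution has a rational one, since its solution set is a union of rational polyhedra.

## 3 Upper Bound

Fix a tree $K$, with distance function $d$. Give each species $i$ a *pivot* $a_i\in K$ and a *height* $h_i\ge0$. We call an extension $T$ of $K$ *restricted* if $T[i,a_i]=h_i$ for all $i$. A species already placed in $K$ is its own pivot, with height 0.

Let numbers $L_{ij}\le U_{ij}$ be given for the edges of a graph $G=(S,E)$. A *solution* is a restricted tree with $L_{ij}\le T[i,j]\le U_{ij}$ for all $ij\in E$. For points $t,p,q$ of $K$, define
$$s_i(t)=h_i-d(a_i,t),\qquad \Psi_{ij}(p,q)=s_i(p)+d(p,q)+s_j(q).$$
In a restricted tree with feet $t_i$, we have
$$T[i,t]\ge s_i(t),\quad\text{with equality if } t\in[a_i,i],\tag{2}$$
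$$T[i,j]\le\Psi_{ij}(t_i,t_j),\quad\text{with equality if } t_i\ne t_j.\tag{3}$$

Species with a common foot must also fit into a rooted tree hanging from that foot. This looks like a condition on many species at once. We will replace it by conditions on single feet. For $vw\in E$, let
$$g_t(vw)=\tfrac12\big(s_v(t)+s_w(t)-U_{vw}\big).$$
Put $L_{jj}=0$. Let $(j,k)$ be an ordered pair with $jk\in E$ or $j=k$. We say that a point $t\in K$ *blocks* $(j,k)$ if $G$ has a walk from $j$ to $k$, with at least one edge, all of whose edges satisfy
$$g_t(vw)>\max\Big\{0,\ \tfrac12\big(s_j(t)+s_k(t)-L_{jk}\big)\Big\}.\tag{4}$$
Whether $t$ blocks $(j,k)$ depends only on the input.

**Lemma 3.1** *Points $t_i\in K$, for $i\in S$, are the feet of a solution if and only if the following hold.*

- **(C1)** $s_i(t_i)\ge0$ *for all $i$.*
- **(C2)** $\Psi_{ij}(t_i,t_j)\ge L_{ij}$ *for all $ij\in E$.*
- **(C3)** $t_i=t_j$ *or* $\Psi_{ij}(t_i,t_j)\le U_{ij}$, *for all $ij\in E$.*
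- **(C4)** *No point of $[a_j,t_j]\cap[a_k,t_j]$ blocks $(j,k)$, for all pairs $(j,k)$ as above.*

*Given such points, a solution can be built in polynomial time.*

**Proof:** Let $T$ be a solution. Conditions (C1)–(C3) follow from (2) and (3).

Suppose that $t\in[a_j,t_j]\cap[a_k,t_j]$ blocks $(j,k)$. By (2), every edge $vw$ of the walk has $\langle v,w\rangle_t\ge g_t(vw)$. By (1), it follows that $\langle j,k\rangle_t$ exceeds the right side of (4). In particular it is positive, so $j$ and $k$ lie in the same component of $T\setminus\{t\}$.

The paths from $a_j$ and from $a_k$ to $j$ both pass through $t$, so this component contains neither pivot. Hence $t\in[a_j,j]$ and $t\in[a_k,k]$. By (2),
$$T[j,k]=s_j(t)+s_k(t)-2\langle j,k\rangle_t<L_{jk},$$
a contradiction. This proves (C4).

Conversely, assume (C1)–(C4). Fix a point $t$ for which $X=\{i:t_i=t\}$ is non-empty. By (C4), $t$ blocks no pair from $X$. For $j\in X$, let $B(j,j)=s_j(t)$, which is non-negative by (C1). For distinct $j,k\in X$, let $B(j,k)$ be the maximum, over walks from $j$ to $k$ inside $X$, of the least value of $g_t$ on the walk. If this is negative, or there is no such walk, let $B(j,k)=0$.

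No edge $jv$ inside $X$ has $g_t(jv)>s_j(t)$, for then the walk $j,v,j$ would show that $t$ blocks $(j,j)$. Thus $B(j,j)\ge B(j,k)$. The remaining cases of (1) follow by concatenating walks. Take the rooted tree on $X$ given by Lemma 2.3, and attach its root at $t$. Doing this for each $t$ gives a restricted tree $T$ with the required feet.

Let $jk\in E$. If $t_j\ne t_k$, both bounds on $T[j,k]$ follow from (3), (C2) and (C3). If $t_j=t_k=t$, then $T[j,k]=s_j(t)+s_k(t)-2B(j,k)$. This is at most $U_{jk}$, because $B(j,k)\ge g_t(jk)$. The number $\frac12(s_j(t)+s_k(t)-L_{jk})$ is non-negative by (C2). Since $t$ does not block $(j,k)$, this number is at least $B(j,k)$. Hence $T[j,k]\ge L_{jk}$. ∎

**Lemma 3.2** *In polynomial time we can find points satisfying (C1)–(C4), or determine that there are none.*

**Proof:** If $K$ is a single point, we check the conditions directly. Otherwise we express them by bends and apply Theorem 2.5.

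Contract edges of length zero, and subdivide $K$ so that all pivots are vertices. On each edge, every $s_i$ is now linear with slope $\pm1$. Subdivide further wherever two of the $O(n^2)$ linear functions occurring in (4) cross. For each pair $(j,k)$, the set of blocking points is open, and it now contains all or none of the interior of each edge. We compute this set by a search in $G$ for each vertex and each edge midpoint of $K$.

Consider each edge of $K$ in both directions. For a directed edge $e$, let $|e|$ be its length and $\bar e$ its reverse, and let $e(t)$ be the point of $e$ nearest to $t$. We use a variable $x_{i,e}$ for the distance from the tail of $e$ to $e(t_i)$. Two directed edges *diverge* if their underlying edges differ and each points away from the other. We impose the bends
$$x_{i,e}\ge0,\qquad x_{i,e}+x_{i,\bar e}=|e|,\qquad (x_{i,e}\le0)\vee(x_{i,f}\le0)\ \text{ for diverging } e,f,$$
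where the equation stands for two inequalities.

Every point $t_i$ satisfies these. Conversely, given values satisfying them, root $K$ at a vertex and direct all edges away from it. The edges with positive values lie on one path from the root, and every edge $f$ preceding a positive edge has value $|f|$. So the values describe a point $t_i$.

Condition (C1) says that $x_{i,e}\le\max\{0,s_i(\text{tail of }e)\}$ for every $e$ directed away from $a_i$. In the next two claims, we write $x=x_{i,e}$ and $y=x_{j,f}$.

CLAIM 3.2A *Condition (C2) is a conjunction of polynomially many bends.*

PROOF: For $e$ directed away from $a_i$ and $f$ directed away from $a_j$, impose
$$(x\le0)\ \vee\ \big(\Psi_{ij}(e(t_i),f(t_j))\ge L_{ij}\big)\ \vee\ (y\le0).$$
Also impose the variant in which $e(t_i)$ is replaced by $a_i$ and the first disjunct is dropped, the corresponding variant for $j$, and the variant with both changes.

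If $p\in[a_i,t_i]$ and $q\in[a_j,t_j]$, then $\Psi_{ij}(p,q)\ge\Psi_{ij}(t_i,t_j)$ by the triangle inequality. Since $x>0$ implies $e(t_i)\in[a_i,t_i]$, and likewise for $y$, condition (C2) implies all these clauses. Conversely, we recover (C2) by taking for $e$ and $f$ the last edges entered by $[a_i,t_i]$ and $[a_j,t_j]$. If one of these paths is a single point, we use a variant.

If $f=e$, the value of $\Psi_{ij}$ in the clause is a constant minus $2\min\{x,y\}$. If $f=\bar e$, it is a constant plus $2\max\{0,|e|-x-y\}$. In all other cases it is linear and non-increasing in $x$ and $y$. Each clause is therefore a bend. □

CLAIM 3.2B *Condition (C3) is a conjunction of polynomially many bends.*

PROOF: For diverging $e,f$, impose
$$(x\le0)\ \vee\ \big(\Psi_{ij}(e(t_i),f(t_j))\le U_{ij}\big)\ \vee\ (y\le0).$$
For $f=\bar e$, impose
$$(x+y\le|e|)\ \vee\ \big(s_i(e(t_i))+s_j(f(t_j))+x+y-|e|\le U_{ij}\big).$$

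Suppose that, in one of these clauses, the disjuncts not involving $U_{ij}$ fail. Then $p=e(t_i)$ and $q=f(t_j)$ are distinct and lie on $[t_i,t_j]$ in this order. The remaining disjunct says that $\Psi_{ij}(p,q)\le U_{ij}$. As $s_i$ and $s_j$ are 1-Lipschitz, $\Psi_{ij}(p,q)\le\Psi_{ij}(t_i,t_j)$. So (C3) implies all the clauses. Conversely, if $t_i\ne t_j$, we recover (C3) by taking for $e$ and $f$ the edges containing the two end pieces of $[t_i,t_j]$, directed outwards.

In the first kind of clause, $\Psi_{ij}$ is linear and non-decreasing in $x$ and $y$. In the second kind, the last disjunct has the form $\beta x+\gamma y\le c$ with $\beta,\gamma\in\{0,2\}$. If $\beta=\gamma=2$, it merges with the first disjunct, and otherwise it involves at most one variable. So both kinds are bends. □

CLAIM 3.2C *Condition (C4) is a conjunction of polynomially many bends.*

PROOF: Let $P=[a_j,a_k]$, and let $p$ be the point of $P$ nearest to $t_j$. Then $[a_j,t_j]\cap[a_k,t_j]=[p,t_j]$.

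Since the blocking set is open, it contains a point of $[p,t_j]$ other than $p$ exactly when this path enters an edge with blocking interior. We exclude this by imposing $x_{j,e}\le0$ for every such edge $e$ outside $P$, directed away from $P$.

It remains to keep $p$ out of each maximal interval $I$ of blocking points in $P$. The ends of $I$ are vertices, and an end can belong to $I$ only if it is an end of $P$. Let $e$ and $f$ be the two end edges of $I$, directed inwards. We impose $(x_{j,e}\le0)\vee(x_{j,f}\le0)$, dropping the disjunct for any end that belongs to $I$. If $I=P$, the clause is empty, and so false. □

Together with the bends for (C1), the three claims prove the lemma. ∎

Combining the two lemmas, we obtain:

**Theorem 3.3** *Given $K$, the pivots, the heights, and bounds $L_{ij}\le U_{ij}$ on any set of pairs, we can find a solution in polynomial time, or determine that there is none.*

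Taking $L_{ij}=D[i,j]-c$ and $U_{ij}=D[i,j]+c$, and finding the least feasible rational $c$ by binary search, gives:

**Corollary 3.4** *For any partial matrix $D$, a restricted tree of minimum error can be computed in polynomial time.*

### 3.1 The $L_\infty$ Approximation

The next lemma is the argument of [1, Lemma 3.5], which does not depend on the pivots being equal.

**Lemma 3.5** *Suppose that $T$ extends $K$, has error at most $\varepsilon$, and satisfies $|T[i,a_i]-h_i|\le\theta$ for all $i$. Then some restricted tree has error at most $\varepsilon+2\theta$.*

**Proof:** If $i$ is too far from $a_i$, slide it along $[i,a_i]$. If it is too close, move it out along a new edge. Each species travels at most $\theta$, so each distance changes by at most $2\theta$. ∎

**Theorem 3.6** *The Backbone Extension Problem has a polynomial-time 3-approximation.*

**Proof:** For each $i\notin A$, let $a_i$ be any species of $A$ compared with $i$, and let $h_i=D[i,a_i]$. An optimal extension, of error $\varepsilon$, satisfies Lemma 3.5 with $\theta=\varepsilon$. Now apply Corollary 3.4. ∎

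## 4 Lower Bound

We reduce from Positive 1-in-3 SAT, which is $\mathcal{NP}$-complete [12, 17]. An instance is a list of clauses, each consisting of three distinct variables. It is *satisfiable* if some assignment makes exactly one variable of each clause true.

**Theorem 4.1** *Fix an integer $M\ge5$. From an instance of Positive 1-in-3 SAT we can compute in polynomial time an instance $(K,D)$ of Backbone Extension with the following properties. The set $A$ is a clique of size $M+1$, all entries are integers at most $200M+600$, and:*

1. *If the formula is satisfiable, some extension of $K$ has error at most 1.*
2. *Otherwise every tree on $S$, whether or not it extends $K$, has error at least $3-15/(M-3)$.*

**Proof:** Let $\Lambda=200$ and $H=300$. The backbone is a path $o_0,\dots,o_M$ with edges of length $\Lambda$, with a species $b_s$ joined to each $o_s$ by an edge of length 1. For $s\ne t$ we set $D[b_s,b_t]=|s-t|\Lambda+2$.

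Every other species $u$ is a *mover*. It has a *home* $b_s$, with $D[u,b_s]=H$. A *right mover* has *target* $b_{s+1}$, and a *left mover* has target $b_{s-1}$. Each mover is labelled by a literal. In the intended tree, it hangs from its home if the literal is true, and from its target otherwise.

Let $u$ be a right mover with home $b_s$, and $w$ a left mover with home $b_t$, where $t\ge s+2$. To *link* them is to set
$$D[u,w]=2H+(t-s-2)\Lambda.$$
The movers and their remaining entries are as follows. All entries not mentioned are missing.

**A:** *Variables*

For each variable $v$ and each literal $\lambda\in\{v,\bar v\}$, there is a right mover $X_\lambda$ with home $b_0$ and a left mover $Y_\lambda$ with home $b_M$. Both are labelled $\lambda$. We link $X_\lambda$ to $Y_{\bar\lambda}$, and set
$$D[X_v,X_{\bar v}]=D[Y_v,Y_{\bar v}]=2H.$$

**B:** *Clauses*

Each clause has its own chain of movers $r_1,l_1,r_2,l_2,\dots,r_{M-2},l_{M-2}$, labelled cyclically in this order by its three variables. Here $r_s$ is a right mover with home $b_s$, and $l_s$ is a left mover with home $b_{s+1}$. Consecutive members of the chain are compared:
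$$D[r_s,l_s]=2H-\Lambda-5,\qquad D[l_s,r_{s+1}]=2H+1.$$

**C:** *Consistency*

A chain member labelled $v$ is linked to $Y_{\bar v}$ if it is a right mover, and to $X_{\bar v}$ if it is a left mover.

CLAIM 4.1A *If the formula is satisfiable, some extension of $K$ has error at most 1.*

PROOF: Fix a satisfying assignment. Say that a mover *stays* if its label is true, and *moves* otherwise. Of any three consecutive members of a chain, exactly one stays.

Let $\xi_u=0$ for the movers in A. Let $\xi_{r_s}=\xi_{l_s}=-1$ if both $r_s$ and $l_s$ move, and $\xi_{r_s}=\xi_{l_s}=1$ otherwise. If $u$ stays, hang it from its home by an edge of length $H+\xi_u$. If it moves, hang it from its target by an edge of length $H+\xi_u-\Lambda-2$. In both cases its distance from home is $H+\xi_u$. If one of $r_s,l_s$ stays, the two hang from the same point, and we glue the first 2 units of their edges together.

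The entries $2H$ in A are met exactly. In a linked pair $u,w$, exactly one mover stays, so $T[u,w]=D[u,w]+\xi_u+\xi_w$. At least one of $\xi_u,\xi_w$ is zero, so the error is at most 1.

Next, $T[r_s,l_s]=2H-\Lambda-4$ always. Indeed, it equals $(H+1)+(H-\Lambda-1)-4$ if one of them stays, and $2(H-\Lambda-3)+\Lambda+2$ if both move.

Finally consider $l_s$ and $r_{s+1}$, which have the same home. If one stays, the path between them passes through that home and has length $(H+1)+(H\pm1)$. If both move, then $r_s$ and $l_{s+1}$ stay. Both values of $\xi$ are then 1, and the path has length $2(H+1)-2=2H$. In every case the error is 1. □

For the second part, let $T$ be any tree on $S$ with error $c<3-15/(M-3)$. We will extract a satisfying assignment.

Project each species $u$ to the path $[b_0,b_M]$ of $T$. Let $p(u)$ be the distance from $b_0$ to the projection, and $q(u)$ the distance from $u$ to the projection. Then
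$$T[u,w]\le q(u)+q(w)+|p(u)-p(w)|,\quad\text{with equality if }p(u)\ne p(w).\tag{5}$$
The three distances among $b_0,b_s,b_M$ give $|p(b_s)-s\Lambda|\le6$ and $q(b_s)\le6$. Hence a mover $u$ with home $b_s$ satisfies
$$\big|\,q(u)+|p(u)-s\Lambda|-H\,\big|\le15.\tag{6}$$
For compared movers $u,w$ with homes $b_s,b_t$, let
$$\Phi(u,w)=2H+|p(u)-p(w)|-|p(u)-s\Lambda|-|p(w)-t\Lambda|.$$
By (5) and (6),
$$D[u,w]\le\Phi(u,w)+33,\quad\text{and}\quad D[u,w]\ge\Phi(u,w)-33\ \text{ if }p(u)\ne p(w).\tag{7}$$

Define the *progress* of a mover with home $b_s$ as $z(u)=\max\{0,p(u)-s\Lambda\}$ for a right mover, and $z(u)=\max\{0,s\Lambda-p(u)\}$ for a left mover. If $u$ is a right mover and $w$ a left mover, then
$$\Phi(u,w)=2H+(t-s)\Lambda-2z(u)-2z(w)\quad\text{whenever }p(u)<p(w).\tag{8}$$

CLAIM 4.1B *There is an assignment under which chain members with true labels have $z\le51$, and chain members with false labels have $z\ge166$.*

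PROOF: Let a right mover $u$ be linked to a left mover $w$. If $p(u)\ge p(w)$, then $\Phi(u,w)\le2H-(t-s)\Lambda$. This contradicts (7), since $D[u,w]\ge2H$. So (7) and (8) apply, and give
$$|z(u)+z(w)-\Lambda|\le17.\tag{9}$$

If $X_v$ and $X_{\bar v}$ both have positive progress, then $\Phi(X_v,X_{\bar v})=2H-2\min\{z(X_v),z(X_{\bar v})\}$. By (7), one of the two therefore has progress at most 17. The same holds for $Y_v$ and $Y_{\bar v}$.

For each variable $v$, choose $\lambda\in\{v,\bar v\}$ with $z(X_\lambda)\le17$, and make $\lambda$ true. By (9), $z(Y_{\bar\lambda})\ge166$. Hence $z(Y_\lambda)\le17$, and so $z(X_{\bar\lambda})\ge166$. Applying (9) to the links in C proves the claim. □

CLAIM 4.1C *This assignment makes exactly one variable of each clause true.*

PROOF: Suppose that a clause has two true variables. They label $r_s$ and $l_s$ for some $s\le3$. Both movers have progress at most 51, so $p(r_s)<p(l_s)$. Then (8) gives $\Phi(r_s,l_s)\ge2H-4$. As $D[r_s,l_s]=2H-205$, this contradicts (7).

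Suppose that a clause has no true variable. Along its chain we have $p(r_s)\ge s\Lambda+166$ and $p(l_s)\le s\Lambda+34$. So $p(l_s)$ is less than both $p(r_s)$ and $p(r_{s+1})$. Using (5) and $T[b_0,u]=p(u)+q(u)$, we get
$$T[b_0,r_{s+1}]-T[b_0,r_s]=T[l_s,r_{s+1}]-T[l_s,r_s]\ge\Lambda+6-2c.$$
On the other hand, (6) shows that $T[b_0,r_s]$ is within 15 of $H+s\Lambda$. Summing over $s=1,\dots,M-3$ gives $(M-3)(6-2c)\le30$. This contradicts the assumption on $c$. □

Thus the formula is satisfiable, which proves the second part. ∎

Taking $M$ large gives the counterpart of Theorem 3.6.

**Corollary 4.2** *For every $\eta>0$, it is $\mathcal{NP}$-hard to approximate the Backbone Extension Problem within a factor $3-\eta$.*

## 5 Generalization to Matrices without a Backbone

From now on no tree is given, and $\varepsilon$ denotes the least error of any tree on $S$. We construct a backbone from the matrix itself.

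### 5.1 Dominating Cliques

**Theorem 5.1** *Given a partial matrix $D$ and a dominating clique $A$ of its graph, we can find a tree of error at most $24\varepsilon$ in polynomial time. In particular, we can decide whether some tree fits $D$ exactly.*

**Proof:** Fix $a\in A$. Apply the algorithm of Theorem 3.6 to the species of $A$, with the single point $a$ as backbone. This gives a tree $K$, which we may take to be spanned by $A$. It has error at most $3\varepsilon$ on $A$, and preserves the distances from $a$. By Theorem 3.6, it suffices to show that some extension of $K$ to $S$ has error at most $8\varepsilon$.

Take an optimal tree on $S$. Move the species of $A$ as in Lemma 3.5, so that their distances from $a$ become exact. The resulting tree $T'$ has error at most $3\varepsilon$ on pairs inside $A$, and at most $2\varepsilon$ on all other compared pairs. Let $B'$ and $B_K$ denote $\langle\cdot,\cdot\rangle_a$ in $T'$ and in $K$. Then $|B'-B_K|\le3\varepsilon$ on $A\times A$.

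Weight the complete graph on $S$ as follows. Pairs inside $A$ get weight $B_K(i,j)$, and all other pairs get weight $\max\{0,B'(i,j)-3\varepsilon\}$. For $i\ne j$, let $B(i,j)$ be the maximum, over walks from $i$ to $j$, of the least weight on the walk. Let $B(i,i)=T'[a,i]$, which is at least every weight at $i$. Then $B$ satisfies (1), so it defines a tree $T''$.

Every weight is within $3\varepsilon$ of the corresponding value of $B'$, and $B'$ satisfies (1). Hence $|B-B'|\le3\varepsilon$, and distances in $T''$ and $T'$ differ by at most $6\varepsilon$.

A walk between $u,v\in A$ with no inner vertex in $A$ has least weight at most $B_K(u,v)$. This is clear for a single edge. For a longer walk, the least weight is at most $\max\{0,B'(u,v)-3\varepsilon\}\le B_K(u,v)$. Splitting an arbitrary walk at its vertices in $A$, and using (1) for $B_K$, we get $B=B_K$ on $A\times A$. So $T''$ extends $K$, and its error is at most $8\varepsilon$. ∎

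**Theorem 5.2** *Fix $k$ and $\eta>0$. If the graph of $D$ has a dominating clique of size at most $k$, we can find a tree of error at most $(3+\eta)\varepsilon$ in polynomial time.*

**Proof:** Find the clique $A$ by exhaustive search. Theorem 5.1 gives a tree whose error $\mu$ satisfies $\varepsilon\le\mu\le24\varepsilon$. We may assume $\mu>0$.

Let $K^*$ be the subtree spanned by $A$ in an optimal tree. Allowing edges of length zero, regard it as a binary tree with leaf set $A$ and fewer than $2k$ edges. Each edge length is half of a signed sum of at most four distances within $A$. So once the shape of $K^*$ is known, $D$ determines each length to within $2\mu$.

Try all shapes, and all non-negative lengths in these ranges on a grid of step $\tau=\eta\mu/(144k)$. The number of candidates depends only on $k$ and $\eta$. One candidate $K$ has the shape of $K^*$, and all its lengths are correct to within $\tau$. Rescaling the edges of $K^*$ inside the optimal tree gives an extension of $K$ with error at most
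$$\varepsilon+2k\tau\le(1+\eta/3)\varepsilon.$$
We apply Theorem 3.6 to every candidate and return the best tree. ∎

### 5.2 Dense Matrices

Call $D$ *$\alpha$-dense* if every species is compared with at least $\alpha n$ others. Let $\Delta$ be the largest entry of $D$. The pivots will now be points of the unknown tree. We find the heights by exhaustive sampling, a technique for dense instances due to Arora, Karger and Karpinski [3].

**Theorem 5.3** *Fix $\alpha,\eta\in(0,1]$. Given an $\alpha$-dense matrix and $\zeta\in(0,1]$, we can find a tree of error at most $(3+\eta)\varepsilon+\zeta\Delta$, in time polynomial in the input size and $1/\zeta$.*

**Proof:** Components of $G$ can be treated separately, and instances of bounded size by trying all shapes. So assume that $G$ is connected, $n$ is large, and $\Delta>0$. Since $\varepsilon\le\Delta$, an optimal tree spanned by $S$ has diameter at most $2n\Delta$. Allowing edges of length zero, regard it as a binary tree with leaf set $S$ and fewer than $2n$ edges.

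Round its edge lengths down to multiples of $\tau=\zeta\Delta/(12n)$, and call the result $T$. Let $\mu$ be the least multiple of $\tau$ that is at least $\varepsilon+2n\tau$. Then $T$ has error at most $\mu$, and $\mu\le\varepsilon+\zeta\Delta/4$. It suffices to find a tree of error at most $(3+\eta)\mu$.

Compute a set $W$ of $m=\Theta(\log n)$ species such that every species has at least $\alpha m/2$ neighbours in $W$. A random sample has this property by the Chernoff bound, and the method of pessimistic estimators [16] finds one deterministically. As $n$ is large, $\alpha m\ge8$. Let $\delta=\alpha^2/32$.

CLAIM 5.3A *There is a set $F$ of at most $8/\alpha$ edges of $T$ with the following property. For every species $i$, some $f\in F$ has at least $\delta m$ neighbours of $i$ from $W$ on each of its two sides.*

PROOF: Root $T$ at a leaf. As long as possible, take a lowest non-root vertex whose remaining subtree has at least $\alpha m/8$ members of $W$, and cut the edge above it. This makes at most $8/\alpha$ cuts. Since $T$ is binary, each resulting piece has at most $\alpha m/4$ members of $W$.

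Consider the neighbours of $i$ in $W$. At least $\alpha m/4$ of them lie outside the piece that holds the most. So a second piece holds at least $\delta m$ of them, as does the first. Some cut edge separates these two pieces. □

For each $f\in F$, fix an endpoint $p_f$. Let $K$ be the subtree of $T$ spanned by these points.

Let $\sigma\subseteq S$ be one side of an edge $f\in F$. Let $Z_\sigma$ be the set of species outside $\sigma$ that have at least $\delta m$ neighbours in $W\cap\sigma$. Choose a maximal set $R_\sigma\subseteq Z_\sigma$ whose neighbourhoods in $W\cap\sigma$ are pairwise disjoint, and let $W_\sigma$ be the union of these neighbourhoods. Then $|R_\sigma|\le1/\delta$. By maximality, every species of $Z_\sigma$ has a neighbour in $W_\sigma$.

The algorithm guesses the following:

- the number $\mu$;
- the tree $K$, with its marked points $p_f$;
- for each side $\sigma$ of each $f\in F$, the sets $W\cap\sigma$ and $R_\sigma$, and the distances $T[r,p_f]$ for $r\in R_\sigma$.

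These guesses consist of a shape of bounded size and a bounded number of species, subsets of $W$, and multiples of $\tau$ not exceeding $2n\Delta$. So the number of possibilities is polynomial in $n/\zeta$. The guesses determine the sets $W_\sigma$.

Each $u\in W_\sigma$ has a neighbour $r\in R_\sigma$, and $p_f$ lies on $[u,r]$. Hence $T[u,p_f]$ is within $\mu$ of $D[u,r]-T[r,p_f]$. We can therefore guess, among $O(1/\eta)$ values, a number $y_f(u)$ within $\eta\mu/2$ of $T[u,p_f]$. There are $O(\log n)$ pairs $(f,u)$, so the total number of possibilities is still polynomial.

For each species $i$, use the guessed sets $W\cap\sigma$ to choose an edge $f$ as in Claim 5.3A. Let its sides be $\sigma$ and $\sigma'$. Set $a_i=p_f$ and
$$h_i=\max\Big(\{0\}\cup\{D[i,u]-y_f(u):\ u\in W_\sigma\cup W_{\sigma'},\ iu\in E\}\Big).$$

CLAIM 5.3B *If the guesses are correct, then $|h_i-T[i,a_i]|\le(1+\eta/2)\mu$ for all $i$.*

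PROOF: Each term $D[i,u]-y_f(u)$ is within $(1+\eta/2)\mu$ of $T[i,u]-T[u,p_f]$. This difference is at most $T[i,p_f]$, which gives the upper bound on $h_i$.

For the lower bound, say that $i\notin\sigma$. Then $i\in Z_\sigma$, so $i$ has a neighbour $u\in W_\sigma$. The point $p_f$ lies on $[i,u]$, and so for this $u$ the difference equals $T[i,p_f]$. □

For the correct guesses, Lemma 3.5 gives a restricted tree of error at most $(3+\eta)\mu$. We discard any guess for which the construction is undefined, apply Corollary 3.4 to the rest, and return the best tree. ∎

We conclude by showing that the constant 3 is needed in both of the last two theorems.

**Theorem 5.4** *For every $\eta\in(0,1]$ there are $k$, $\alpha>0$ and $\zeta>0$ such that it is $\mathcal{NP}$-hard to find a tree of error at most $(3-\eta)\varepsilon+\zeta\Delta$, even for $\alpha$-dense matrices with a dominating clique of size $k$.*

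**Proof:** Take the instance of Theorem 4.1 with $15/(M-3)\le\eta/2$, and let $n_0$ be its number of movers. Replace each $b_s$ by $n_0$ copies, with entry 0 between them and otherwise identical rows. Both conclusions of Theorem 4.1 still hold.

The new matrix is $\alpha$-dense for $\alpha=1/(M+2)$, and one copy of each $b_s$ forms a dominating clique of size $k=M+1$. Since $\Delta\le200M+600$, we can fix $\zeta$ with $\zeta\Delta<\eta/2$. A tree meeting the stated guarantee then has error below $3-\eta/2$ if and only if the formula is satisfiable. ∎

## References

[1] R. Agarwala, V. Bafna, M. Farach, B. Narayanan, M. Paterson, and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). In *Proc. SODA*, 1996. Journal version by Agarwala, Bafna, Farach, Paterson and Thorup: *SIAM J. Comput.*, 28(3):1073–1085, 1999. Lemma numbers refer to the manuscript of December 1995.

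[2] N. Ailon and M. Charikar. Fitting tree metrics: hierarchical clustering and phylogeny. *SIAM J. Comput.*, 40(5):1275–1291, 2011.

[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 58:193–210, 1999.

[4] M. Balaban, S. Sarmashghi, and S. Mirarab. APPLES: scalable distance-based phylogenetic placement with or without alignments. *Systematic Biology*, 69(3):566–578, 2020.

[5] M. Bodirsky and M. Mamino. A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068, 2018.

[6] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, pages 387–395. Edinburgh University Press, 1971.

[7] V. Chepoi and B. Fichet. $\ell_\infty$-approximation via subdominants. *J. Math. Psychology*, 44:600–616, 2000.

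[8] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. In *Proc. FOCS*, 2021.

[9] A. Criscuolo and O. Gascuel. Fast NJ-like algorithms to deal with incomplete distance matrices. *BMC Bioinformatics*, 9:166, 2008.

[10] A. Dress, K. T. Huber, and M. Steel. 'Lassoing' a phylogenetic tree I: basic properties, shellings, and covers. *J. Math. Biol.*, 65:77–105, 2012.

[11] M. Farach, S. Kannan, and T. Warnow. A robust model for finding optimal evolutionary trees. *Algorithmica*, 13:155–179, 1995.

[12] M. R. Garey and D. S. Johnson. *Computers and Intractability.* W. H. Freeman, 1979.

[13] A. Guénoche, B. Leclerc, and V. Makarenkov. On the extension of a partial metric to a tree metric. *Discrete Math.*, 276:229–248, 2004.

[14] J. Håstad, L. Ivansson, and J. Lagergren. Fitting points on the real line and its application to RH mapping. *J. Algorithms*, 49:42–62, 2003.

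[15] E. Kipouridis. Fitting tree metrics with minimum disagreements. arXiv:2307.16066, 2023.

[16] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, 37:130–143, 1988.

[17] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, pages 216–226, 1978.

[18] Distance 2-range realization by trees. arXiv:2612.41155.
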